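\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\title{Between Helly and Doignon: bounded denominators and\\ dimension-free approximation of corner polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Doignon's theorem, finitely many convex sets in $\R^n$ share an integer point as soon as every $2^n$ of them do. We show that the base of this exponential can be brought arbitrarily close to $1$ by allowing the common point a denominator that does not depend on $n$. For $q\ge2$, if every $(2n)^{O(1)}(\log 2q)^{O(n/q)}$ of the sets share an integer point, then all of them share a point of $\frac1q\Z^n$. No number below $2^{\lfloor n/(2q-1)\rfloor}$ has this property. The proof rests on a centerpoint theorem of the same strength. As an application, we show that lattice-free sets with $2^{\varepsilon n}$ facets approximate every $n$-row corner polyhedron within a factor $s+O_\varepsilon(1)$, where $s$ is the denominator of the fractional vertex and $n$ is large. Exponentially many facets are necessary for a factor independent of $n$, and over a wide range of parameters the best factor is exactly $s+1$.
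\end{abstract}

\section{Introduction}

Let $R\in\Q^{n\times k}$ have columns $r_1,\dots,r_k$ and let $f\in\Q^n\setminus\Z^n$. The \emph{corner polyhedron} of these data is
\[
\operatorname{Cor}(R,f):=\conv\{y\in\R^k_{\ge0}: f+Ry\in\Z^n\}.
\]
A full-dimensional polyhedron $B\subseteq\R^n$ is \emph{lattice-free} if no integer point lies in its interior. If $f\in\intr(B)$, write $B-f=\{x:a_j\cdot x\le1,\ j\in[i]\}$. The gauge of this set is $\psi_{B-f}(x)=\max\{0,a_1\cdot x,\dots,a_i\cdot x\}$, and the \emph{intersection cut}
\[
\textstyle\sum_{j=1}^k\psi_{B-f}(r_j)\,y_j\ge1
\]
is valid for $\operatorname{Cor}(R,f)$. For a family $\mathcal B$ of lattice-free polyhedra, let $C_{\mathcal B}(R,f)$ consist of the $y\ge0$ that satisfy the cuts of all $B\in\mathcal B$ with $f\in\intr(B)$. Let $\cL^n_*$ be the family of all lattice-free polyhedra, and $\cL^n_i$ the family of those with at most $i$ facets. Then $C_{\cL^n_*}(R,f)=\operatorname{Cor}(R,f)$ \cite{Zam}, and $2^n$ facets already suffice for this equality \cite{Lov}.

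Averkov, Basu and Paat \cite{ABP} asked how much is lost with fewer facets. They measure the loss by
\[
\rho_f(\cL_i^n,\cL_*^n):=\inf\Big\{\alpha>0: C_{\cL_i^n}(R,f)\subseteq\tfrac1\alpha C_{\cL^n_*}(R,f)\text{ for all }k\text{ and all }R\in\R^{n\times k}\Big\},
\]
which we shorten to $\rho_f(n,i)$. They prove that $\rho_f(n,i)$ is bounded independently of $f$ if and only if $i>2^{n-1}$. In that case it is at most $4\operatorname{Flt}(n)$, where $\operatorname{Flt}(n)\ge n$ is the flatness constant. If $f$ has denominator $s$, they obtain the bound $\operatorname{Flt}(n)4^{n-1}s$ for all $i>n$. Basu and Sankaranarayanan \cite{BS} prove a larger bound of this kind for a family whose gauges are cheap to evaluate. All of these factors grow with $n$.

\begin{question}\label{q:corner}
For a given denominator, how many facets are needed to approximate the corner polyhedron within a factor that does not depend on the number of rows?
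\end{question}

Behind the number $2^n$ is the theorem of Doignon \cite{Doi}, also found by Bell \cite{Bell} and Scarf \cite{Scarf}. Question~\ref{q:corner} leads to a question about that theorem. If $L$ is lattice-free and $q\equiv1\pmod s$, then the shrunken copy
\begin{equation}\label{eq:shrink}
f+\tfrac1q(L-f)=\tfrac1q\big(L+(q-1)f\big)
\end{equation}
has no interior point even in the finer lattice $\frac1q\Z^n$. We would like to know how many of its facets must be kept in order to exclude $\Z^n$ alone.

\begin{definition}[$h(n,q)$]
Let $h(n,q)$ be the least $h$ with the following property: if every $h$ or fewer members of a finite family of convex sets in $\R^n$ share a point of $\Z^n$, then all members share a point of $\frac1q\Z^n$.
\end{definition}

Doignon's theorem says that $h(n,1)=2^n$. Helly's theorem gives the number $n+1$ when the common point is unrestricted.

\begin{question}\label{q:helly}
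How fast does $h(n,q)$ fall as $q$ grows? In particular, can a denominator independent of $n$ reduce the exponential rate $2^n$?
\end{question}

The quantitative versions of Doignon's theorem in \cite{ABDL,CHZ} ask for several common integer points, and their Helly numbers are at least $2^n$. The fractional version of B\'ar\'any and Matou\v sek \cite{BM} involves only $(n+1)$-tuples, but its conclusion covers only a fraction of the family. Rounding arguments help when the lattice is fine on a scale polynomial in $n$. They give deep integer points in large convex bodies \cite{BO,CB}. In a similar spirit, Dadush, Eisenbrand and Rothvoss \cite{DER} find an integer point of a convex body in time $2^{O(n)}$, given the residue of one such point modulo some $q\ge5(n+1)$. For fixed $q$, we know of no earlier improvement on the rate $2^n$.

\medskip
\textbf{Notation and terminology.} We write $[m]=\{1,\dots,m\}$, and $\log$ is the logarithm to base $2$. The \emph{denominator} of $f\in\Q^n$ is the least positive integer $s$ with $sf\in\Z^n$. All measures are nonnegative and finitely supported, and we identify them with their mass functions. The unit mass at $x$ is $\delta_x$, and $*$ is convolution. The \emph{depth} of a point $x$ with respect to a measure $\mu$ is the minimum of $\mu(H)$ over the closed half-spaces $H$ containing $x$. A \emph{class modulo $Q$} is a set $z+Q\Z^n$ with $z\in\Z^n$.

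\section{Summary of results}

Our first main result answers Question~\ref{q:helly}, up to a polynomial factor and a factor of order $\log\log q$ in the exponent.

\begin{theorem}\label{thm:helly}
There is an absolute constant $C$ such that, for all integers $n\ge1$ and $q\ge2$,
\[
2^{\lfloor n/(2q-1)\rfloor}\ \le\ h(n,q)\ \le\ (2n)^C(\log 2q)^{Cn/q}.
\]
\end{theorem}

Thus for every $\varepsilon>0$ there is a $q$, depending only on $\varepsilon$, with $h(n,q)\le2^{\varepsilon n}$ for all large $n$. The convex sets are arbitrary, and they are not enlarged in the conclusion. At the other end of the range, $h(n,q)$ is polynomial in $n$ once $q\ge n\log\log n/\log n$, and it is not polynomial if $q=o(n/\log n)$.

Our second main result answers Question~\ref{q:corner}.

\begin{theorem}\label{thm:corner}
There are absolute constants $c>0$ and $n_0$ such that the following hold for every $i\ge2$ and every $f\in\Q^n\setminus\Z^n$ with denominator $s$.
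\begin{enumerate}[(a)]
\item If $q\ge2$, $q\equiv1\pmod s$ and $i\ge h(n,q)$, then $\rho_f(n,i)\le q$. In particular, if $(2n)^{2C}\le i\le2^n$ and $u:=n/\log i$, then
\[
\rho_f(n,i)\le s+O(u\log\log4u).
\]
\item If $n\ge n_0$, then $\rho_f(n,i)\ge\frac cs\sqrt{n/\log i}$.
\item If $n\ge n_0$ and $i\le2^{cn}$, then $\rho_f(n,i)\ge s+1$.
\end{enumerate}
\end{theorem}

We point out two consequences.
\begin{itemize}
\item For fixed $s$, the factor $\rho_f(n,i(n))$ stays bounded as $n\to\infty$ if and only if $i(n)\ge2^{\Omega(n)}$.
\item For $n\ge n_0$ one has $\rho_f(n,i)=s+1$ whenever $h(n,s+1)\le i\le2^{cn}$. For every $\varepsilon\in(0,c)$, this range contains $[2^{\varepsilon n},2^{cn}]$ once $s$ and $n$ exceed a constant depending only on $\varepsilon$.
\end{itemize}

The tool behind the upper bounds is a centerpoint theorem. Doignon's theorem implies that every probability measure on $\Z^n$ has an integer point of depth at least $2^{-n}$, and the uniform measure on $\{0,1\}^n$ shows that this is sharp; see \cite{BO}. Put
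\[
\Delta(n,q):=6n^{32}(4\log2q)^{9n/q}.
\]
We have not tried to optimize the numerical constants.

\begin{theorem}[Centerpoints with a prescribed denominator]\label{thm:center}
Let $q\ge2$. Every probability measure on $\Z^n$ has a point of $\frac1q\Z^n$ with depth at least $1/\Delta(n,q)$.
\end{theorem}

By Proposition~\ref{prop:example}, no guarantee larger than $2^{-\lfloor n/(2q-1)\rfloor}$ is possible.

The natural candidate for a deep point is the average of $q$ random samples. This can fail, because a single distant sample can drag the average into a half-space of very small measure. Our proof instead couples the samples so that their average falls in one residue class, while no individual sample becomes much more likely to take any given value. The average then has a law that lives on a sparser lattice and still gives little mass to light half-spaces. Repeating this step costs less each time, and we stop when the lattice is so sparse that the flatness theorem applies.

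The results are not confined to corner polyhedra. In part (b) below, an oracle for $K$ receives a point $x$. It either confirms that $x\in K$, or returns a closed half-space that contains $x$ and misses $K$.

\begin{corollary}\label{cor:ip}
Let $q\ge2$.
\begin{enumerate}[(a)]
\item Let $P\subseteq\R^n\times\R^d$ be a polyhedron. For every linear inequality valid for $P\cap(\frac1q\Z^n\times\R^d)$ there are at most $h(n,q)$ open or closed half-spaces $H$, covering $\Z^n$, such that the inequality is valid for each $P\cap(H\times\R^d)$.
\item Let $N\ge1$ be an integer, and let a closed convex set $K\subseteq[-N,N]^n$ be given by an oracle. With at most $1+\Delta(n,q)\,n\ln(2N+1)$ queries one can either find a point of $K\cap\frac1q\Z^n$ or conclude that $K\cap\Z^n=\emptyset$. Every deterministic algorithm for this task needs at least $2^{\lfloor n/(2q-1)\rfloor}$ queries in the worst case.
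\end{enumerate}
\end{corollary}

Part (b) counts queries only, not running time. Our upper bound improves on $2^n$ only when $q$ exceeds an absolute constant. We do not determine the rate of $h(n,2)$, or whether the base $\log 2q$ in Theorem~\ref{thm:helly} can be replaced by a constant.

Theorem~\ref{thm:center} is proved in Section~\ref{sec:center}. The remaining upper bounds are in Section~\ref{sec:upper} and the lower bounds are in Section~\ref{sec:lower}.

\section{Basic material}

\subsection{Depth and flatness}

Besides Doignon's theorem, we use two classical geometric results.
\begin{itemize}
\item \emph{Centerpoint theorem} \cite{Rado}. A measure of total mass $m>0$ on $\R^k$ has a point of depth at least $m/(k+1)$. Such a point lies in the convex hull of the support.
\item \emph{Flatness theorem} \cite[Chapter VII]{Bar}. If a nonempty compact convex set $D\subseteq\R^k$ contains no integer point, then some $u\in\Z^k\setminus\{0\}$ satisfies $u\cdot(x-x')\le k^{5/2}$ for all $x,x'\in D$.
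\end{itemize}
The points of $\mu$-depth at least $\delta>0$ form a compact convex set. Indeed, this set is the intersection of the sets $\conv(A)$, where $A$ ranges over the subsets of the support with $\mu(\R^k\setminus A)<\delta$.

The usual induction over lattice hyperplanes handles very sparse classes.

\begin{lemma}\label{lem:base}
Let $Q>n^{5/2}$ be an integer. Every probability measure supported on a class modulo $Q$ has a point of $\Z^n$ with depth at least $1/(6n^2)$.
\end{lemma}

\begin{proof}
Put $\eta=1/(2n+1)$ and $\delta=\eta/(n+1)\ge1/(6n^2)$. We show by induction on $k\le n$ that a measure $\mu$ of mass at least $(2k+1)\eta$, supported on a class modulo $Q$ in $\Z^k$, has an integer point of depth at least $\delta$. The case $k=0$ is trivial.

Let $k\ge1$ and let $D$ be the set of points of depth at least $\delta$. It is nonempty by the centerpoint theorem. We may assume that it contains no integer point, and we choose $u$ by the flatness theorem. Let $\alpha$ be least with $\mu\{x:u\cdot x\le\alpha\}\ge\eta$, and let $\beta$ be greatest with $\mu\{x:u\cdot x\ge\beta\}\ge\eta$. The centerpoint theorem, applied to the restrictions of $\mu$ to these two half-spaces, shows that both meet $D$. Hence $\beta-\alpha<Q$. Both $\alpha$ and $\beta$ are values of $u\cdot x$ on the support, so they are congruent modulo $Q$. Therefore $\beta\le\alpha$.

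Each open side of the hyperplane $E=\{x:u\cdot x=\alpha\}$ now has mass less than $\eta$, so $\mu(E)\ge(2k-1)\eta$. Identify $E\cap\Z^k$ affinely with $\Z^{k-1}$. Since $Q\Z^k\cap u^\perp=Q(\Z^k\cap u^\perp)$, the restriction of $\mu$ to $E$ is supported on a class modulo $Q$. By induction it has an integer point of depth at least $\delta$ within $E$. This point has $\mu$-depth at least $\delta$.
\end{proof}

\subsection{Comparing closures}

Part (a) of the next lemma is the containment criterion of \cite{ABP}.

\begin{lemma}\label{lem:compare}
Let $f\in\Q^n\setminus\Z^n$ and $\alpha>0$.
\begin{enumerate}[(a)]
\item Suppose that for every $L\in\cL_*^n$ with $f\in\intr(L)$, some $B\in\cL_i^n$ contains $f+\frac1\alpha(L-f)$. Then $\rho_f(n,i)\le\alpha$.
\item Suppose that $f+\conv\{0,r_1,\dots,r_k\}$ contains no integer point, and that $\frac1k\sum_j\psi_{B-f}(r_j)\ge\alpha$ for all $B\in\cL_i^n$ with $f\in\intr(B)$. Then $\rho_f(n,i)\ge\alpha$.
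\item For $n\ge2$, the value $\rho_f(n,i)$ depends on $f$ only through its denominator $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The containment gives $\psi_{B-f}\le\alpha\psi_{L-f}$. So if $y\ge0$ satisfies the cut of $B$, then $\alpha y$ satisfies the cut of $L$.

(b) The Minkowski sum of the given polytope and a small cube centered at $0$ is a set $L\in\cL_*^n$ with $f\in\intr(L)$ and $\psi_{L-f}(r_j)\le1$ for all $j$. The vector $y=\frac1{\alpha k}(1,\dots,1)$ lies in $C_{\cL_i^n}(R,f)$, and $\beta y$ satisfies the cut of $L$ only if $\beta\ge\alpha$.

(c) The value is invariant under affine automorphisms of $\Z^n$. A linear one takes $f$ to $(g/s)e_1$ with $\gcd(g,s)=1$. Adding $e_2$ gives $\frac1s(g,s,0,\dots,0)$. The vector $(g,s,0,\dots,0)$ is primitive, so another linear automorphism takes this point to $e_n/s$.
\end{proof}

\section{The centerpoint theorem}\label{sec:center}

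Fix positive integers $\ell$ and $M$, and let $G=(\Z/\ell M\Z)^n$. For a finitely supported $g:\Z^n\to\R$ and $w\in G$, let $\overline g(w)$ be the sum of $g$ over the class $w$. For a character $\chi$ of $G$, put $\widehat g(\chi)=\sum_w\overline g(w)\chi(w)$, and define
\[
\|g\|:=\Big(\frac1{|G|}\sum_\chi|\widehat g(\chi)|^{2\ell}\Big)^{1/(2\ell)}.
\]
This is a translation-invariant seminorm with $\|\delta_0\|=1$. Its $2\ell$-th power is the usual $\ell$-fold additive energy of $\overline g$. Parseval's identity and H\"older's inequality give
\begin{equation}\label{eq:holder}
\sum_{w\in G}\big(\overline{g_1*\dots*g_\ell}\big)(w)^2=\frac1{|G|}\sum_\chi\prod_{b=1}^\ell|\widehat g_b(\chi)|^2\le\prod_{b=1}^\ell\|g_b\|^2,
\end{equation}
with equality if $g_1=\dots=g_\ell$.

Let $\nu$ be a probability measure on $\Z^n$. For $j\ge0$ and a class $a$ modulo $\ell$, let $\nu_{j,a}$ be the restriction of $\nu^{*j}$ to $a$, without normalization. Here $\nu^{*0}=\delta_0$. Define
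\[
\pi_j:=\max_a\|\nu_{j,a}\|\quad(j\ge0),\qquad \theta_j:=(\pi_{j-1}/\pi_j)^2\quad(j\ge1).
\]

\begin{lemma}\label{lem:telescope}
All $\pi_j$ are positive, all $\theta_j$ are at least $1$, and $\theta_1\cdots\theta_j\le\ell^{2n}(\ell M)^{n/\ell}$ for every $j\ge1$.
\end{lemma}

\begin{proof}
Some $\nu_{j,a}$ has mass at least $\ell^{-n}$. The trivial character alone then gives $\pi_j\ge\ell^{-n}|G|^{-1/(2\ell)}$. As $\pi_0=1$, the product $\theta_1\cdots\theta_j=\pi_j^{-2}$ obeys the stated bound. Finally,
\[
\nu_{j,a}=\sum_x\nu(x)\,\delta_x*\nu_{j-1,a-x},
\]
so the triangle inequality gives $\pi_j\le\pi_{j-1}$.
\end{proof}

The next lemma shows that $\theta_j$ is the price of fixing a residue. The underlying idea, that an overrepresented element can be removed to leave a denser structure, is familiar from sunflower arguments \cite{ER,ALWZ}. We use $\ell$ rows of samples so that they share the cost of the modulus $M$, while the denominator of their average still divides $j$.

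\begin{lemma}[Coupling]\label{lem:coupling}
For every $j\ge1$ there is a random array $(X_{b,t})_{b\in[\ell],\,t\in[j]}$ of points of $\Z^n$ such that
\begin{enumerate}[(a)]
\item the vector $\frac1\ell\sum_{b,t}X_{b,t}$ is always integral and always lies in the same class modulo $M$;
\item $\Pr(X_{b,t}=x)\le4\ell j\theta_j\,\nu(x)$ for all $b$, $t$ and $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $a$ such that $g:=\nu_{j,a}$ has $\|g\|=\pi_j$. Start with an array of independent samples from $\nu$. For $w\in G$, let $A_w$ be the event that every row sum lies in $a$ and the sum of all entries lies in $w$. On $A_w$, the total is a sum of $\ell$ vectors that are congruent modulo $\ell$, so it is divisible by $\ell$. It is also fixed modulo $\ell M$. Thus (a) holds on $A_w$.

Let $F(w)=\Pr(A_w)$. For $x$ in the support of $\nu$, let $F_x(w)=\Pr(A_w\mid X_{b,t}=x)$, which by symmetry does not depend on $(b,t)$. Then
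\[
F=\overline{g^{*\ell}},\qquad F_x=\overline{(\delta_x*\nu_{j-1,a-x})*g^{*(\ell-1)}}.
\]
By \eqref{eq:holder} and its equality case,
\[
\sum_wF_x(w)^2\le\pi_{j-1}^2\pi_j^{2\ell-2}=\theta_j\sum_wF(w)^2 .
\]
Average this inequality over $x$ with weights $\nu(x)$. It follows that there is a $w$ with $F(w)>0$ for which $\lambda(x):=F_x(w)/F(w)$ satisfies
\[
\sum_x\nu(x)\lambda(x)^2\le\theta_j .
\]

Conditionally on $A_w$, each entry equals $x$ with probability $\lambda(x)\nu(x)$. So the conditional expectation of $\sum_{b,t}\lambda(X_{b,t})$ is at most $\ell j\theta_j$. Let $A'\subseteq A_w$ be the event that this sum is at most $2\ell j\theta_j$. Markov's inequality gives $\Pr(A'\mid A_w)\ge\frac12$.

We take the array conditioned on $A'$. An entry can now equal $x$ only if $\lambda(x)\le2\ell j\theta_j$, and it does so with probability at most $2\lambda(x)\nu(x)$. This proves (b).
\end{proof}

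\begin{proposition}[Passing to a sparser class]\label{prop:sparser}
Let $Q,M\ge2$ be integers and $\ell=\lceil\log M\rceil$. For every probability measure $\mu$ supported on a class modulo $Q$, there is a probability measure $\mu'$ supported on a class modulo $M$ such that
\[
\mu'(H)\le(2\ell Q)^2(2\ell)^{4n/Q}\,\mu(H)
\]
for every closed half-space $H$.
\end{proposition}

\begin{proof}
Write $\mu$ as the image of a measure $\nu$ on $\Z^n$ under a map $x\mapsto z+Qx$ with $z\in\Z^n$. Since $\ell M\le4^\ell$, Lemma~\ref{lem:telescope} gives $\theta_1\cdots\theta_Q\le(2\ell)^{2n}$. The sets $\{j,Q-j\}\setminus\{0\}$ with $0\le j\le Q/2$ are disjoint nonempty subsets of $[Q]$, and there are at least $Q/2$ of them. All $\theta_t$ are at least $1$. Hence, for one of these sets, each element $t$ satisfies
\[
\theta_t\le\theta:=(2\ell)^{4n/Q}.
\]

Take independent arrays from Lemma~\ref{lem:coupling} with $j$ and $Q-j$ columns, the first being empty if $j=0$, and place them side by side. This gives an $\ell\times Q$ array $(X_{b,t})$ in which the law of each entry is at most $4\ell Q\theta\,\nu$. Let $\mu'$ be the law of
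\[
Y:=z+\frac1\ell\sum_{b,t}X_{b,t}=\frac1{\ell Q}\sum_{b,t}(z+QX_{b,t}).
\]
The first expression shows that $Y$ is integral and lies in a fixed class modulo $M$. The second shows that $Y$ is the average of the points $z+QX_{b,t}$. A half-space that contains $Y$ contains one of these $\ell Q$ points. Therefore $\mu'(H)\le\ell Q\cdot4\ell Q\theta\,\mu(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
Let $\mu_0$ be the image of the given measure under $x\mapsto qx$. We must find an integer point of $\mu_0$-depth at least $1/\Delta(n,q)$.

Put $Q_t=q^{2^t}$ and $\ell_t=\lceil\log Q_{t+1}\rceil$, and let $T\ge0$ be least with $Q_T>n^{5/2}$. Applying Proposition~\ref{prop:sparser} $T$ times gives a probability measure $\mu_T$, supported on a class modulo $Q_T$, such that $\mu_T(H)\le\Gamma\mu_0(H)$ for all closed half-spaces $H$, where
\[
\Gamma=\prod_{t<T}(2\ell_tQ_t)^2\cdot\prod_{t<T}(2\ell_t)^{4n/Q_t}.
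\]

Every integer $Q\ge2$ satisfies $2\lceil2\log Q\rceil\le Q^2$, so $(2\ell_tQ_t)^2\le Q_t^6$. If $T\ge1$, then $\prod_{t<T}Q_t\le Q_{T-1}^2\le n^5$. Thus the first product is at most $n^{30}$.

For the second product, $\ell_t\le2^t\ell_0$ and $2\ell_0\ge4$ give $\log(2\ell_t)\le(1+t/2)\log(2\ell_0)$. Also $Q_t\ge q\,2^{2^t-1}$. The logarithm of the second product is therefore at most
\[
\frac{4n}q\log(2\ell_0)\sum_{t\ge0}\frac{1+t/2}{2^{2^t-1}}\le\frac{9n}q\log(2\ell_0).
\]
As $2\ell_0\le4\log2q$, we obtain $\Gamma\le n^{30}(4\log2q)^{9n/q}$.

By Lemma~\ref{lem:base}, some integer point has $\mu_T$-depth at least $1/(6n^2)$. Its $\mu_0$-depth is at least $1/(6n^2\Gamma)\ge1/\Delta(n,q)$.
\end{proof}

\section{Approximability results}\label{sec:upper}

\subsection{From depth to a Helly number}

We combine duality with a covering argument, in the manner of Alon and Kleitman \cite{AK}.

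\begin{proposition}\label{prop:helly}
For $q\ge2$ one has $h(n,q)\le\lceil n(n+1)\Delta(n,q)\rceil$.
\end{proposition}

\begin{proof}
Write $\Delta=\Delta(n,q)$ and $h=\lceil n(n+1)\Delta\rceil$. Suppose that every $h$ or fewer members of a finite family of convex sets share an integer point, but the whole family shares no point of $\frac1q\Z^n$.

Choose one common integer point for each subfamily of size at most $h$. Replace each set by the convex hull of the chosen points it contains, and then replace each of these polytopes by finitely many closed half-spaces that define it. Both assumed properties survive these steps. By Doignon's theorem for the lattice $\frac1q\Z^n$, we may keep only $m\le2^n$ of the half-spaces, say $A_1,\dots,A_m$.

For $z\in\Z^n$ let $V(z)=\{j\in[m]:z\notin A_j\}$, and let $Z\subseteq\Z^n$ contain one representative for each set $V(z)$ that occurs. Move the boundaries of the $A_j$ slightly outwards. The points of $Z$ then lie in distinct open cells of an arrangement of at most $m$ hyperplanes, so
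\[
|Z|\le\sum_{t=0}^n\binom mt\le(m+1)^n\le2^{n(n+1)}.
\]

Let $\nu$ be any probability measure on $Z$. The point given by Theorem~\ref{thm:center} lies outside some $A_j$, and hence $\nu(\R^n\setminus A_j)\ge1/\Delta$. By the minimax theorem, there is a probability distribution on $[m]$ that gives mass at least $1/\Delta$ to every $V(z)$. Draw $h$ indices independently from it. The probability that they miss some $V(z)$ is at most $2^{n(n+1)}e^{-h/\Delta}<1$. So at most $h$ of the half-spaces exclude every integer point, a contradiction.
\end{proof}

\subsection{Deleting facets}

The identity \eqref{eq:shrink} amounts to multiplying the rows of the tableau by $q$, as is done for a single row in \cite{CLV}.

\begin{proposition}\label{prop:upper}
Let $f$ have denominator $s$, and let $q\ge2$ satisfy $q\equiv1\pmod s$. If $i\ge h(n,q)$, then $\rho_f(n,i)\le q$.
\end{proposition}

\begin{proof}
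Let $L\in\cL_*^n$ with $f\in\intr(L)$, and put $L'=f+\frac1q(L-f)$. A point $x\in\intr(L')\cap\frac1q\Z^n$ would give the integer point $qx-(q-1)f$ in $\intr(L)$. So the finitely many open half-spaces defining $\intr(L')$ share no point of $\frac1q\Z^n$. By the definition of $h(n,q)$, at most $h(n,q)$ of them already share no integer point. The intersection of their closures belongs to $\cL_i^n$ and contains $L'$. Now apply Lemma~\ref{lem:compare}(a).
\end{proof}

\section{Inapproximability results}\label{sec:lower}

\subsection{Products of simplices}

The following example reduces to the cube for $q=1$.

\begin{proposition}\label{prop:example}
Let $p=\lfloor n/(2q-1)\rfloor$. Then $h(n,q)\ge2^p$, and there is a probability measure on $\Z^n$ for which every point of $\frac1q\Z^n$ has depth at most $2^{-p}$.
\end{proposition}

\begin{proof}
We may assume $p\ge1$. Let $W$ be the polytope of nonnegative $p\times2q$ matrices with all row sums equal to $1$. Deleting the last column and appending zero coordinates identifies $W$ with a polytope in $[0,1]^n$. Under this identification, integer points correspond to integer matrices, and points of $\frac1q\Z^n$ correspond to matrices with entries in $\frac1q\Z$.

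For a tuple $I=(I_1,\dots,I_p)$ of $q$-element subsets of $[2q]$, put
\[
\phi_I(x)=\sum_{b=1}^p\sum_{t\notin I_b}x_{b,t},\qquad F_I=\{x\in W:\phi_I(x)=0\}.
\]
We regard $\phi_I$ as an affine function on $\R^n$; it is nonnegative on $W$. The face $F_I$ contains exactly a fraction $2^{-p}$ of the vertices of $W$. A point of $W\cap\frac1q\Z^n$ has at most $q$ nonzero entries in each row, so it lies in some $F_I$.

Hence the convex sets $W\setminus F_I$ share no point of $\frac1q\Z^n$, while any $2^p-1$ or fewer of them share a vertex of $W$. For the second claim, take the uniform measure on the vertices. Points outside $W$ have depth $0$, and a point of $F_I$ lies in the half-space $\{\phi_I\le0\}$, which has measure $2^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
Combine Propositions~\ref{prop:helly} and~\ref{prop:example}. Since $4\log2q\le(\log2q)^3$ for $q\ge2$, one can take $C=34$.
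\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ip}]
(a) Project to $\R^n$ the points of $P$ that violate the inequality. By Fourier--Motzkin elimination, the image is an intersection of finitely many open or closed half-spaces. It contains no point of $\frac1q\Z^n$, so at most $h(n,q)$ of these half-spaces already share no integer point. Their complements are as required.

(b) Keep the set of integer points of $[-N,N]^n$ that no answer has excluded. While it is nonempty, query the point given by Theorem~\ref{thm:center} for the uniform measure on this set. A positive answer finishes the task. A negative answer removes at least a fraction $1/\Delta(n,q)$ of the set. This gives the upper bound.

For the lower bound, use the notation of Proposition~\ref{prop:example}. One query is always needed, so let $p\ge1$. Answer a query outside $W$ with a half-space that misses $W$. Answer a query in some $F_I$ with $\{\phi_I\le0\}$. Confirm all other queries, and let $K_0$ be the convex hull of the confirmed points. After fewer than $2^p$ queries, some vertex $v$ of $W$ has not been excluded, and both $K_0$ and $\conv(K_0\cup\{v\})$ are consistent with all answers. The first has no point of $\frac1q\Z^n$ and the second has an integer point. No output is correct for both.
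\end{proof}

\subsection{Lower bounds for closures}

A closure can be stronger than each of its cuts, so we need an estimate that holds for all cuts at once. We start from a standard random construction of codes. Put $\kappa=\lfloor n/50\rfloor$.

\begin{lemma}\label{lem:code}
For all $n$ larger than an absolute constant and all $s\ge2$, there are a lattice $\Lambda$ with $s\Z^n\subseteq\Lambda\subseteq\Z^n$ and a coset $S$ of order $s$ in $\Z^n/\Lambda$ such that
\begin{enumerate}[(a)]
\item $\|x\|_1>\kappa$ for all $x\in S$;
\item for every $I\subseteq[n]$ with $|I|=\kappa$, some $x\in S$ vanishes on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lfloor n/2\rfloor$ and let $A$ be a uniformly random $m\times n$ matrix over $\Z/s\Z$. Put $\Lambda=\{x\in\Z^n:Ax=0\}$ and $S=\{x\in\Z^n:Ax=e_1\}$. If $S$ is nonempty, it is a coset of order $s$.

For fixed $x$, the vector $Ax$ is uniform on $g(\Z/s\Z)^m$, where $g=\gcd(s,x_1,\dots,x_n)$. This subgroup contains $e_1$ only if $g=1$. Hence $\Pr(x\in S)\le2^{-m}$. There are at most $\binom{2n+\kappa}\kappa\le2^{n/5}$ integer vectors with $\|x\|_1\le\kappa$.

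For fixed $I$, condition (b) holds if the columns outside $I$ generate $(\Z/s\Z)^m$. If they do not, then for some prime $p$ dividing $s$, a nonzero row vector annihilates them modulo $p$. This has probability at most $\sum_pp^{-(n-\kappa-m)}\le2^{2-(n-\kappa-m)}$. There are at most $2^{n/5}$ sets $I$.

So (a) or (b) fails with probability at most $2^{n/5}(2^{-m}+2^{2-(n-\kappa-m)})$, which is less than $1$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:gauge}
There is an absolute constant $c_1>0$ with the following property. Let $S$ be as in Lemma~\ref{lem:code}, let $i\ge2$, and suppose that $\psi(x)=\max\{0,a_1\cdot x,\dots,a_i\cdot x\}$ is at least $1$ on $S$. Then the average of $\psi$ over the $2n$ points $\pm\kappa e_t$ is at least $\frac{c_1}s\sqrt{n/\log i}$.
\end{lemma}

\begin{proof}
Put $b_t=\psi(e_t)+\psi(-e_t)$ and $b=\sum_tb_t>0$. The $t$-th coordinate of every $a_j$ has absolute value at most $b_t$. Let $I$ index the $\kappa$ largest $b_t$, so that $b_t\le b/\kappa$ for $t\notin I$. Choose $x\in S$ vanishing on $I$. Reducing modulo $s$, we may assume $0\le x_t<s$.

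Let $X$ have independent coordinates, with $X_t=x_t-s$ with probability $x_t/s$ and $X_t=x_t$ otherwise. Then $X$ lies in $S$, has mean zero and vanishes on $I$. Since $\psi(X)\ge1$, Hoeffding's inequality gives
\[
1\le\sum_{j=1}^i\Pr(a_j\cdot X\ge1)\le i\exp\Big(-\frac{2\kappa^2}{ns^2b^2}\Big).
\]
Hence $b\ge\frac\kappa s\sqrt{2/(n\ln i)}$. The average in question is $\kappa b/(2n)$, and $\kappa\ge n/100$ for $n\ge50$.
\end{proof}

\begin{proposition}\label{prop:sqrt}
For all $n$ larger than an absolute constant, all $i\ge2$, and all $f$ with denominator $s\ge2$, one has $\rho_f(n,i)\ge\frac{c_1}s\sqrt{n/\log i}$.
\end{proposition}

\begin{proof}
Take $\Lambda$ and $S$ from Lemma~\ref{lem:code} and choose $f'\in-S$, so that $\Lambda-f'=S$. By Lemma~\ref{lem:code}(a), the polytope $f'+\conv\{\pm\kappa e_t:t\in[n]\}$ misses $\Lambda$. If a polyhedron $B$ has at most $i$ facets, and its interior contains $f'$ and misses $\Lambda$, then Lemma~\ref{lem:gauge} applies to $\psi_{B-f'}$. A linear map taking $\Lambda$ onto $\Z^n$ takes $f'$ to a point with denominator $s$. Parts (b) and (c) of Lemma~\ref{lem:compare} finish the proof.
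\end{proof}

For the last bound we place $f$ at the apex of a pyramid just above a lattice hyperplane. This device is taken from \cite[Section 6]{ABP}. Using the preceding example as the cross-section lets us avoid any loss in the constant.

\begin{proposition}\label{prop:exact}
There is an absolute constant $c_2>0$ such that $\rho_f(n,i)\ge s+1$ whenever $n$ is larger than an absolute constant, $2\le i\le2^{c_2n}$, and $f$ has denominator $s\ge2$.
\end{proposition}

\begin{proof}
Put $d=n-1$. Let $S$ and $\kappa$ be given by Lemma~\ref{lem:code} in dimension $d$ with modulus $2$. Then $S=-S$. We claim the following for small enough $c_2$.

\smallskip
\emph{If $g:\R^d\to\R$ is a maximum of at most $i+1$ affine functions and $g\ge0$ on $S$, then the average of $g$ over the points $\pm\kappa e_t$ is nonnegative.}
\smallskip

If $g(0)\ge0$, this follows from convexity. Otherwise scale so that $g(0)=-1$, and put $\tilde g(x)=\frac12(g(x)+g(-x))$. This function has the same average as $g$ and is nonnegative on $S$. It is even and convex, so $\tilde g\ge-1$ everywhere. The polyhedron $\{\tilde g\le0\}$ has at most $(i+1)^2\le i^4$ facets and contains $0$ in its interior. Let $\psi$ be its gauge. By convexity along rays from $0$, we have $\tilde g(x)<0$ if $\psi(x)<1$, and $\tilde g(x)\ge\psi(x)-1$ if $\psi(x)\ge1$. Thus $\psi\ge1$ on $S$, and $\tilde g\ge\psi-2$ everywhere. By Lemma~\ref{lem:gauge}, the average of $\psi$ is at least $\frac{c_1}4\sqrt{d/\log i}$. This is at least $2$ if $c_2$ is small, which proves the claim.

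Choose an affine bijection of $\R^d$ taking $S$ onto $\Z^d$, and let $v_1,\dots,v_{2d}$ be the images of the points $\pm\kappa e_t$. Their convex hull $V$ contains no integer point. By Lemma~\ref{lem:compare}(c), we may assume $f=e_n/s$. For $1<\alpha<s+1$, put $r_j=\alpha((v_j,0)-f)$. On the pyramid $f+\conv\{0,r_1,\dots,r_{2d}\}$, the last coordinate lies in $[(1-\alpha)/s,1/s]\subseteq(-1,1)$. Its section at height $0$ is $V\times\{0\}$. So the pyramid contains no integer point.

Let $B\in\cL_i^n$ with $f\in\intr(B)$. The function $x\mapsto\psi_{B-f}((x,0)-f)-1$ is a maximum of at most $i+1$ affine functions, and it is nonnegative on $\Z^d$. By the claim, its average over the $v_j$ is nonnegative. By homogeneity, the average of $\psi_{B-f}(r_j)$ is at least $\alpha$. Lemma~\ref{lem:compare}(b) gives $\rho_f(n,i)\ge\alpha$, and we let $\alpha$ tend to $s+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
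The first assertion of (a) is Proposition~\ref{prop:upper}. For the second, $u\ge1$ and $(2n)^C\le\sqrt i$. If $C'$ is a large enough absolute constant, then every $q\ge q_0:=C'u\log\log4u$ satisfies $q\ge2Cu\log\log2q$, that is, $(\log2q)^{Cn/q}\le\sqrt i$. Theorem~\ref{thm:helly} gives $h(n,q)\le i$ for all such integers $q$. We choose $q\equiv1\pmod s$ with $q_0\le q\le q_0+s$. Parts (b) and (c) are Propositions~\ref{prop:sqrt} and~\ref{prop:exact}, with $c=\min\{c_1,c_2\}$.
\end{proof}

\end{document}
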